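# Saddle-to-Saddle Dynamics in Deep Nonlinear Networks: Large Width, Delocalization, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow on networks of depth $L\ge3$ and width $w\to\infty$, with a smooth activation $\varphi(z)=z+O(|z|^p)$ and i.i.d. Gaussian weights of variance $w^{-\gamma}$. For $1<\gamma<\gamma_c=1+\frac{p-1}{L-1}$, we prove that the nonlinear network follows the entire Saddle-to-Saddle dynamics conjectured for linear networks. It learns the matrices of the greedy low-rank algorithm one rank at a time, at deterministic rescaled times. The theorem assumes a regularity condition on the cost, which we verify for whitened regression and for autoencoders with simple spectrum. For linear networks it covers every $\gamma>1$. The exponent $\gamma_c$ cannot be increased: just above it, the nonlinearity can destroy a plateau. The main tool is a delocalization estimate for the hidden features that lasts for times polynomial in the width.

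## 1 Introduction

Networks trained from small weights often learn in stages. For Deep Linear Networks (DLNs), Jacot, Ged, Şimşek, Hongler and Gabriel [1] explain this by a passage through saddles of increasing rank. They prove the first transition, at fixed width and vanishing variance, and leave three questions open:

- Do the later transitions follow the greedy low-rank algorithm?
- Does the picture hold for variance $w^{-\gamma}$, with $\gamma>1$ fixed and $w\to\infty$?
- Does it extend to nonlinear networks?

The last question faces a basic obstacle. Small weights linearize the activation only until the first saddle is left. After that the weight matrices have norm of order one, and low-rank weights are not preserved by training.

Large width can remove this obstacle. A feature of norm one that is spread over $w$ neurons has entries of order $w^{-1/2}$, where $\varphi$ is almost linear. The difficulty is to show that features stay spread out. The plateaus last for a power of $w$, and each transition amplifies perturbations by a power of $w$, so infinite-width limits on bounded time intervals do not apply.

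### 1.1 Contributions

- Theorem 2 answers all three questions for regular costs and $1<\gamma<\gamma_c$. It identifies every plateau, every path between plateaus and every transition time. For tanh, $\gamma_c=\frac{L+1}{L-1}$.
- Corollary 3 verifies regularity for whitened regression with arbitrary labels and for autoencoders. In particular, a wide deep tanh autoencoder learns the principal components one by one.
- Theorem 4 shows that $\gamma_c$ is sharp, at every depth and for every activation whose first nonlinear term has order $p$.

### 1.2 Related Works

Saxe et al. [2] solved DLNs from specially aligned initializations and observed similar stages in tanh networks. The greedy algorithm is due to Li, Luo and Lyu [3] and to [1]. The analysis of the later transitions in [3] assumes that each saddle is approached from a good direction. Complete trajectories are known for shallow models, including diagonal networks [4] and ReLU networks on orthogonal inputs [5]. Chizat et al. [6] construct the infinite-width limit of DLNs at $\gamma=1$, and our free network is a version of their initial condition.

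For deep nonlinear networks, the closest results are those of Rawal and DeWeese [7] for smooth activations and of Bantzis, Simon and Jacot [8] for ReLU. Both concern the first escape. Zhang, Saxe and Latham [9] give a partly heuristic account of later stages, and note that tanh networks need not continue from saddle to saddle. We know of no earlier proof that follows a deep smooth network through all these transitions from an i.i.d. initialization.

We borrow the balanced flow from [10] and Gaussian conditioning from [11]. We also use Kato's parallel transport of spectral subspaces, and an iteration in the style of Lieb–Robinson bounds.

## 2 Deep Networks

### 2.1 Setup

Fix $L\ge3$, the dimensions $n_0,n_L$, and inputs $X\in\mathbb R^{n_0\times N}$. All hidden layers have width $w$, and
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\varphi(z_\ell),\qquad f_\theta(x)=W_Lh_{L-1}.$$
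The activation is smooth, and $\varphi(z)=z+O(|z|^p)$ near $0$ for an integer $p\geq2$.

We run gradient flow on $\mathcal L(\theta)=\mathcal C(f_\theta(X))$, where $\mathcal C$ is smooth, convex and bounded below. The associated cost on matrices is $C(A)=\mathcal C(AX)$, and we write $M(A)=-\nabla C(A)$.

The initial weights are i.i.d. $\mathcal N(0,w^{-\gamma})$. Equivalently,
$$W_\ell(0)=\alpha Z_\ell,\qquad \alpha=w^{(1-\gamma)/2},$$
where $Z_\ell$ has i.i.d. $\mathcal N(0,1/w)$ entries.

A slope $\lambda=\varphi'(0)\ne0$ other than $1$, as for GELU or SiLU, reduces to this case. Use the activation $\lambda^{-\ell}\varphi(\lambda^{\ell-1}z)$ in layer $\ell$ and absorb $\lambda^{L-1}$ into $\mathcal C$. The proofs allow the activation to depend on the layer.

### 2.2 Symmetries and Invariance

A *linear network* $\theta$ is a tuple of bounded operators $W_\ell:H_{\ell-1}\to H_\ell$ between Hilbert spaces, with $H_0=\mathbb R^{n_0}$ and $H_L=\mathbb R^{n_L}$. We write $\|\theta\|$ for the largest operator norm, and set
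$$F_\ell=W_\ell\cdots W_1,\quad B_\ell=(W_L\cdots W_{\ell+1})^T,\quad A_\theta=F_L,\quad \Phi(\theta;G)_\ell=B_\ell GF_{\ell-1}^T .$$
Gradient flow on a DLN is $\dot\theta=\Phi(\theta;M(A_\theta))$. For constant $G$, we call $\dot\theta=\Phi(\theta;G)$ the *homogeneous flow*.

**Balancedness.** Both flows conserve $D_\ell=W_{\ell+1}^TW_{\ell+1}-W_\ell W_\ell^T$. When $D=0$, the product of a DLN follows the *balanced flow*
$$\dot A=\mathcal A_A(M(A)),\qquad \mathcal A_A(G)=\sum_{\ell=1}^L(AA^T)^{\frac{L-\ell}L}G(A^TA)^{\frac{\ell-1}L}.\tag{1}$$
This is a smooth equation on each manifold of matrices of fixed rank.

**Rotations.** A *moment* of $\theta$ is a composable product of the $W_\ell$ and $W_\ell^T$ that starts and ends in $H_0$ or $H_L$. Moments are invariant under rotations of the hidden layers. We write $\theta^w\Rightarrow\theta$ if $\|\theta^w\|$ is bounded and all moments converge. The initialization $Z$ has a deterministic limit $Z^\infty$ in this sense (Lemma 5), which we call the *free network*.

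**Remainders.** Suppose that the singular values of $A_\theta$ satisfy $\sigma_k>\sigma_{k+1}$. Let $\Pi_L$ project onto the top $k$ left singular vectors. Let $\Pi_\ell$ be the orthogonal projection onto $B_\ell(\operatorname{Im}\Pi_L)$, and let $Q_\ell=I-\Pi_\ell$. The *remainder*
$$\theta^{>k}=(W_\ell Q_{\ell-1})_{\ell=1}^L$$
is what is left after removing $k$ learned modes. We set $\theta^{>0}=\theta$.

## 3 Saddle-to-Saddle Dynamics: $1<\gamma<\gamma_c$

### 3.1 Greedy Low-Rank Path

We call $uv^T$ the *dyad* of a pair of singular vectors $u,v$.

**Definition 1.** The cost $C$ is *regular* if it satisfies the following two conditions.

**(G1)** There are matrices $A_0=0,A_1,\dots,A_K$, with $K\ge1$ and $M(A_K)=0$, such that for each $k<K$:

- the largest singular value of $M(A_k)$ is positive and simple, with dyad $P_k$;
- $A_{k+1}$ is a nondegenerate local minimum of $C$ on the matrices of rank $k+1$;
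- a solution $A^{k+1}(t)$, $t\in\mathbb R$, of (1) has rank $k+1$ and goes from $A_k$ to $A_{k+1}$, and its $(k+1)$-th dyad tends to $P_k$ as $t\to-\infty$.

**(G2)** Start from $R^0=Z^\infty$ and $\tau_0=0$. For each $k<K$, the flow $\dot R=\Phi(R;M(A_k))$ started from $R^k$ at time $\tau_k$ blows up at a finite time $\tau_{k+1}$, and $A_R/\|A_R\|\to P_k$.

The next network $R^{k+1}$ in (G2) is defined as follows. At the blow-up time, $R^{>1}$ has a limit $(S_1,\dots,S_L)$ by Lemma 9. Let $T_0,T_L$ be the parallel transports of the right and left kernels of $A^{k+1}(t)$ from $t=-\infty$ to $t=+\infty$, which exist by Lemma 10. Then $R^{k+1}=(S_1T_0^T,S_2,\dots,S_{L-1},T_LS_L)$.

Condition (G1) says that the greedy algorithm runs without degeneracy. Condition (G2) says that the deterministic infinite-width remainder escapes in the optimal direction. Neither condition involves $w$, $\gamma$ or $\varphi$.

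### 3.2 All Paths

**Theorem 2.** *Let $C$ be regular and $1<\gamma<\gamma_c=1+\frac{p-1}{L-1}$. Set $\tau_{K+1}=\infty$. As $w\to\infty$, the following statements hold in probability, uniformly for $x$ in bounded sets.*

1. *(Plateaus.) If $\tau_k<\tau<\tau_{k+1}$, then at time $\tau\alpha^{2-L}$ we have $f_\theta(x)\to A_kx$, and $\sigma_{k+1}(W_\ell)=O(\alpha)$ for every $\ell$.*
2. *(Paths.) For $1\le k\le K$, there are random times $t_k$ with $\alpha^{L-2}t_k\to\tau_k$ such that $f_{\theta(t_k+t)}(x)\to A^k(t)x$, locally uniformly in $t$.*
3. *(Last plateau.) If $K=\min(n_0,n_L)$, $\tau>\tau_K$ and $\epsilon'>0$, then $f_{\theta(t)}(x)\to A_Kx$ uniformly on $\tau\alpha^{2-L}\le t\le w^{(p-1)/2-\epsilon'}$.*

For $\varphi(z)=z$, any $p$ is allowed, so the theorem holds for DLNs at every $\gamma>1$.

Let $\mathsf T_L\in(0,\infty)$ be the blow-up time of the free network with $n_0=n_L=1$ under the homogeneous flow with $G=1$. It depends only on the depth.

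**Corollary 3.** *Let $\mathcal L=\frac1{2N}\|f_\theta(X)-Y\|_F^2$. Write $\Sigma=XX^T/N\succ0$, and let $YX^T/N=\sum_{i\le K}s_iu_iv_i^T$ be a singular value decomposition with $s_i>0$. Assume that $\Sigma v_i=\lambda_iv_i$, and that $s_i$ and $s_i^2/\lambda_i$ are strictly decreasing. Then $C$ is regular, with*
$$A_k=\sum_{i\le k}\frac{s_i}{\lambda_i}u_iv_i^T,\qquad \tau_k=\frac{\mathsf T_L}{s_k}.$$

This covers whitened inputs with arbitrary labels, provided the $s_i$ are distinct. It also covers autoencoders ($Y=X$) on any data whose matrix $\Sigma$ has distinct positive eigenvalues.

### 3.3 Sketch of Proof

We first show that the linear dynamics tolerates any perturbation whose time integral is $o(\alpha)$, uniformly in the width. After parallel transport, the remainder follows a homogeneous flow of its own, with an error bounded by the imbalance times the length of the trajectory. We can therefore track it at scale $\alpha$ through every transition.

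If the features are delocalized, the nonlinearity is a perturbation of size $w^{-(p-1)/2+o(1)}$. Over a plateau of length $\alpha^{2-L}$, this integrates to $o(\alpha)$ when $\gamma<\gamma_c$.

To prove delocalization, we build from the initialization a nested family of subspaces of dimension $w^{o(1)}$, all of whose vectors are delocalized. The weight updates can leave them only through many multiplications by the initial matrices, or through several applications of the nonlinearity. The first route has a factorially small amplitude, and each step of the second costs a power of $w$. Both gains beat the polynomial amplification at the saddles.

## 4 Beyond the Threshold: $\gamma>\gamma_c$

Take $n_0=n_L=2$ and the squared loss. Let the inputs $(x_1,x_2)$ range over a product of two finite sets, each of mean $0$ and variance $1$. Let the labels be $(2x_1,\;x_2+g(x_1))$, where the averages over the data satisfy
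$$\mathbb E[g(x_1)x_1]=0,\qquad \mathbb E[g(x_1)x_1^p]\ne0.$$
Here $\Sigma=I$ and $YX^T/N=\operatorname{diag}(2,1)$. For $1<\gamma<\gamma_c$, the loss therefore stays at $C(A_1)$ between the rescaled times $\mathsf T_L/2$ and $\mathsf T_L$.

**Theorem 4.** *Let $\varphi(z)=z+\kappa z^p+O(|z|^{p+1})$ with $\kappa\neq0$. There is $\eta_0>0$ such that, for this dataset and each $\gamma\in(\gamma_c,\gamma_c+\eta_0)$, there is $c>0$ with*
$$\mathbb P\big[\mathcal L(\theta(\tau\alpha^{2-L}))\le C(A_1)-c\big]\to1\qquad\text{for every }\tau>\mathsf T_L/2 .$$

Thus the second plateau disappears on this time scale, while a DLN on the same data keeps it. The $p$-th power of the first learned feature starts the second mode sooner than the initialization does.

## 5 Conclusion

For smooth activations and regular costs, the range $\gamma>1$ contains a further transition. Below $\gamma_c$, a wide nonlinear network has the same saddles, paths and transition times as a DLN. Above $\gamma_c$, this equivalence can fail.

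We have not shown that regularity is generic. Our results also do not cover ReLU, biases, growing input dimension, or the learning of nonlinear functions after the last plateau.

## References

[1] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-Saddle Dynamics in Deep Linear Networks. arXiv:2106.15933.

[2] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR 2014.

[3] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. arXiv:2012.09839.

[4] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS 2023.

[5] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS 2022.

[6] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. arXiv:2211.16980.

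[7] D. Rawal, M. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.

[8] I. Bantzis, J. Simon, A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks. arXiv:2505.21722.

[9] Y. Zhang, A. Saxe, P. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.

[10] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML 2018.

[11] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[12] D. Voiculescu. Limit laws for random matrices and free products. Invent. Math., 1991.

[13] R. Bhatia. *Matrix Analysis*. Springer, 1997.

# Appendix

Section A gives estimates for perturbed linear networks, and Section B follows these networks through all saddles. Section C proves delocalization. Section D proves Theorem 2 and Corollary 3, and Section E proves Theorem 4.

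We write $|\cdot|$ for Euclidean and Frobenius norms. The constants $c$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $w$, on $\alpha$ or on the hidden spaces.

## A Perturbed Linear Networks

We consider
$$\dot\theta=\Phi(\theta;G(t))+E(t)\tag{2}$$
with $G$ bounded. Along this equation, $\|\dot D\|\le4\|\theta\|\|E\|$.

### A.1 Moments and Balancedness

**Lemma 5.**

1. *With probability tending to one, $\|Z\|\le3$. The moments of $Z$ converge in probability to those of a network $Z^\infty$. Its moments from $H_0$ to $H_0$ and from $H_L$ to $H_L$ are multiples of the identity, and its other moments vanish.*
2. *Let $R$ follow the homogeneous flow with matrix $G$ on $[0,\tau]$. Let $R^w$ solve (2), with $R^w(0)\Rightarrow R(0)$, $G^w\to G$ uniformly and $\int\|E^w\|\to0$. Then $R^w(t)\Rightarrow R(t)$ uniformly on $[0,\tau]$.*
3. *If $R^w\Rightarrow R$ and $\sigma_k(A_R)>\sigma_{k+1}(A_R)$, then $(R^w)^{>k}\Rightarrow R^{>k}$.*

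*Proof.* (1) The norm bound is standard for Gaussian matrices. A moment factors into blocks $Z_1^TUZ_1$, $Z_LUZ_L^T$, $Z_LUZ_1$ and their transposes, where $U$ is a word in the middle matrices. Conditionally on $U$, the first two blocks are $(\operatorname{tr}U/w)I+o(1)$, and the third is $o(1)$. Normalized traces of words in independent Gaussian matrices and their transposes converge in probability to constants [12].

The limits define a positive semidefinite form on formal words applied to vectors of $H_0$ and $H_L$. Each $Z_\ell$ has norm at most $3$ for this form. Taking the quotient and completion gives $Z^\infty$.

(2) While $R^w$ is bounded, Grönwall's inequality removes the perturbations. On short intervals, the Picard iterates are polynomials in the initial operators, $G$ and their transposes, and they converge in norm uniformly in $w$. Hence the moments converge.

The quantity $|\Phi(R;G)|$ is a continuous function of the moments. Therefore $\|R^w(t)\|\le\|R^w(0)\|+\int_0^\tau|\Phi(R;G)|+o(1)$, which keeps $R^w$ bounded up to time $\tau$.

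(3) If $U$ is an orthonormal basis of $\operatorname{Im}\Pi_L$, then $\Pi_\ell=B_\ell U(U^TB_\ell^TB_\ell U)^{-1}U^TB_\ell^T$. The matrix between $B_\ell$ and $B_\ell^T$ is continuous in the moments. ∎

**Lemma 6.** *Let $\rho=\|\theta\|$ and $\beta=\|D\|/\rho^2$. Then $\|A\|=\rho^L(1+O(\beta))$, and along (2),*
$$\dot A=\mathcal A_A(G)+O\big(\beta^{1/L}\rho^{2L-2}+\rho^{L-1}\|E\|\big).$$

*Proof.* Repeated use of $W_{\ell+1}^TW_{\ell+1}=W_\ell W_\ell^T+D_\ell$ gives
$$F_\ell^TF_\ell=(W_1^TW_1)^\ell+O(\beta\rho^{2\ell}),\qquad B_\ell^TB_\ell=(W_LW_L^T)^{L-\ell}+O(\beta\rho^{2L-2\ell}).$$
The numbers $\|W_\ell\|^2$ differ by $O(\beta\rho^2)$, which gives the first claim.

For the second, we have $\dot A=\sum_\ell B_\ell^TB_\ell GF_{\ell-1}^TF_{\ell-1}+O(\rho^{L-1}\|E\|)$. Now use $\|U^s-V^s\|\le\|U-V\|^s$, valid for $U,V\succeq0$ and $0<s\le1$ [13, Theorem X.1.1]. ∎

### A.2 The Remainder

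Define the transports by $\dot T_\ell=\dot Q_\ell T_\ell$ and $T_\ell(t_0)=Q_\ell(t_0)$. Since $Q\dot QQ=0$, the map $T_\ell(t)$ is an isometry from $\operatorname{Im}Q_\ell(t_0)$ onto $\operatorname{Im}Q_\ell(t)$, and $\dot T_\ell=\Pi_\ell\dot T_\ell$. The *transported remainder* is $R_\ell=T_\ell^TW_\ell T_{\ell-1}$.

**Lemma 7.** *Suppose that $\sigma_k(A)-\sigma_{k+1}(A)\gtrsim\rho^L$ along (2). Then $\|\dot T_\ell\|\lesssim\|\dot\theta\|/\rho$, $A_R=T_L^TAT_0$, and*
$$\dot R_\ell=\Phi(R;T_L^TGT_0)_\ell+T_\ell^TE_\ell T_{\ell-1}+O\big(\beta(\|\dot\theta\|+\|E\|)\big).$$
*Moreover, $\|R\|\lesssim\|D\|^{1/2}+\sigma_{k+1}(A)^{1/L}$.*

*Proof.* By scaling, take $\rho=1$ at the time considered. Since $A^T=F_\ell^TB_\ell$, the operator $B_\ell$ is bounded below on $\operatorname{Im}\Pi_L$. Thus $\Pi_\ell$ is locally Lipschitz in $\theta$, which bounds $\dot T_\ell$. We claim that
$$\Pi_\ell W_\ell Q_{\ell-1}=0,\qquad Q_\ell W_\ell\Pi_{\ell-1}=O(\beta).\tag{3}$$

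The first identity holds because $W_\ell^T$ maps $\operatorname{Im}\Pi_\ell$ onto $\operatorname{Im}\Pi_{\ell-1}$.

For the second, $W_LW_L^T$ commutes with $AA^T$ up to $O(\beta)$, so the spectral gap gives $Q_LW_LW_L^T\Pi_L=O(\beta)$. Therefore
$$W_\ell B_{\ell-1}\Pi_L=W_\ell W_\ell^TB_\ell\Pi_L=B_\ell\Pi_LW_LW_L^T\Pi_L+O(\beta),$$
and $Q_\ell$ annihilates the main term.

By (3), $B_\ell^TT_\ell=T_LR_L\cdots R_{\ell+1}$ and $T_\ell^TF_\ell Q_0=R_\ell\cdots R_1T_0^T$. Also $T_\ell^TF_\ell\Pi_0=O(\beta)$.

Now differentiate $R_\ell$. The term containing $\dot T_\ell$ vanishes, and the term containing $\dot T_{\ell-1}$ is $O(\beta\|\dot\theta\|)$. The term containing $\dot W_\ell$ has the stated form, with error $O(\beta|G\Pi_0|)$. This error is admissible because
$$|G\Pi_0|\lesssim|GA^T|\lesssim\|GF_{L-1}^T\|\le\|\dot\theta\|+\|E\|.$$

Finally, (3) shows that the imbalance of $R$ is $T_\ell^TD_\ell T_\ell+O(\beta^2)$. Lemma 6 applied to $R$ gives the last bound. ∎

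With $M=M(A)$, define
$$\nu_j=\max_{1\le\ell\le L-j}\|B_{\ell+j}MF_{\ell-1}^T\|,\qquad 0\le j\le L-1 .$$
For $A$ near $A_k$, let $\bar A$ be its rank-$k$ truncation. Let $V=(C(\bar A)-C(A_k))^{1/2}$, so that $V\asymp|\bar A-A_k|$. For $k=0$, set $V=0$.

**Lemma 8.** *Let $\theta$ be bounded and solve (2) with $G=M(A)$, where $A$ is near $A_k$. Let $R=\theta^{>k}$ and $\varrho=\|R\|$. Then*
$$\dot V\le-cV+O(\varrho^{L-1}+\|E\|),$$
$$\nu_j\lesssim V+\varrho^L+\max_\ell\|R_L\cdots R_{\ell+j+1}\|\,\|R_{\ell-1}\cdots R_1\|\lesssim V+\varrho^{L-1-j}.$$
*If $k=\min(n_0,n_L)$, all terms involving $R$ or $\varrho$ can be omitted.*

*Proof.* The case $k=0$ is immediate, so let $k\ge1$. By (3), $F_\ell Q_0=R_\ell\cdots R_1$. Moreover,
$$Q_LB_\ell^T=B_\ell^T(I-F_\ell\bar A^+B_\ell^T),$$
and the bracket is bounded with range in $\ker(\Pi_LB_\ell^T)=\operatorname{Im}Q_\ell$. Hence $\|B_\ell Q_L\|\lesssim\|R_L\cdots R_{\ell+1}\|$.

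Let $g$ be the gradient of $C$ at $\bar A$ along the rank-$k$ manifold. Then $|g|\asymp V$ and $M=-g+Q_LMQ_0+O(\varrho^L)$. This proves the bound on $\nu_j$.

The derivative of $\bar A=A-Q_LAQ_0$ is the tangent projection of $\dot A$, up to $O(\varrho^L|\dot A|)$. Therefore
$$\tfrac{d}{dt}V^2=-\sum_\ell|B_\ell gF_{\ell-1}^T|^2+O\big(V(\varrho^{L-1}+\|E\|)\big).$$
The terms $\ell=1$ and $\ell=L$ sum to at least $c(|A^Tg|^2+|gA^T|^2)\gtrsim|g|^2$.

At full rank, $\bar A=A$ and $Q_LMQ_0=0$, which gives the last claim. ∎

Integrating these bounds gives
$$\int_{t'}^t\big(V+\|\dot\theta\|\big)\lesssim V(t')+\int_{t'}^t\big(\varrho^{L-1}+\|E\|\big).\tag{4}$$

### A.3 Escape from a Saddle

**Lemma 9.** *Let $G_*$ have a simple positive largest singular value, with dyad $P_*$, and let $c_1>0$. There is $\epsilon_0>0$ with the following property.*

*Let $R$ solve (2) from time $t_0$. Write $a=\|A_R\|^{1/L}$, and let $P$ be the top dyad of $A_R$. Assume, for some $b>0$ and $\epsilon\le\epsilon_0$, that $\int\|E\|\le\epsilon b$ and that at time $t_0$,*
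$$a\ge b/\epsilon,\quad\sigma_2(A_R)\le b^L,\quad\|D\|\le b^2,\quad|P-P_*|\le\epsilon,\quad|G-G_*|\le\epsilon .$$
*Assume also that $\|R\|\le\epsilon_0$ and $|G(t)-G(t_0)|\le c_1(b+\int_{t_0}^t\|R\|^{L-1})$. Then:*

1. *We have $a\asymp\|R\|$ and $\|D\|\lesssim ba$. For $t'\le t$ and fixed $q>0$, we have $a(t')\le2a(t)$ and*
$$\int_{t'}^ta^{L-2+q}\lesssim a(t)^q,\qquad\int_{t'}^ta^{L-2-q}\lesssim a(t')^{-q},\qquad\int_{t'}^ta^{L-2}\lesssim1+\log\frac{a(t)}{a(t')}.$$
2. *The length of the path $P$ on $[t_0,t]$ is $O(\epsilon^{1/L}+a(t))$.*
3. *The remainder $R^{>1}$ is $O(b)$, and its transported version moves by $O(\epsilon b)$.*

*If $G$ is constant, both the bound $\|R\|\le\epsilon_0$ and the term $a(t)$ in part 2 can be omitted.*

*Proof.* We work for as long as the following four conditions hold:

- $a\ge a(t_0)/2$;
- $\|D\|\le\sqrt\epsilon\|R\|^2$;
- $\|R^{>1}\|\le\|R^{>1}(t_0)\|+b$, which is $O(b)$ by Lemma 7;
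- $(P,G)$ lies in a small fixed neighborhood of $(P_*,G_*)$.

The conclusions strictly improve all four, so they never fail.

Lemma 6 gives $a\asymp\|R\|$ and
$$\dot A_R=a^{2L-2}\big(\mathcal A_P(G)+O(e)\big)+O(a^{L-1}\|E\|),\qquad e=(\|D\|/a^2)^{1/L}+b/a .$$
For $P=uv^T$, we have $\mathcal A_P(G)=uu^TG+Gvv^T+(L-2)\langle G,P\rangle P$. First-order perturbation of a simple singular value then gives
$$\begin{aligned}\tfrac d{dt}\log a&=a^{L-2}\big(\langle G,P\rangle+O(e)\big)+O(\|E\|/a),\\ \dot P&=a^{L-2}\big(\operatorname{grad}_P\langle G,P\rangle+O(e)\big)+O(\|E\|/a),\end{aligned}\tag{5}$$
where the gradient is taken on the manifold of unit rank-one matrices.

Use the time $d\tilde t=a^{L-2}dt$. Since $\int\|E\|/a\lesssim\epsilon^2$, the function $\log a$ grows at a rate bounded below in $\tilde t$, up to a total error $O(\epsilon^2)$. This gives the integral bounds. It follows that
$$\|D(t)\|\lesssim b^2+\int_{t_0}^ta\|E\|\lesssim ba(t),\qquad \int e\,d\tilde t\lesssim\epsilon^{1/L},\qquad|G(t)-G(t_0)|\lesssim a(t).$$

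The top dyad of $G(t_0)$ is a nondegenerate maximum of $\langle G(t_0),\cdot\rangle$. The distance $\omega$ from $P$ to this dyad therefore satisfies
$$d\omega\le\big(-c\omega+O(e+a)\big)d\tilde t+O(\|E\|/a)dt .$$
Hence $\sup\omega+\int\omega\,d\tilde t\lesssim\epsilon^{1/L}+a(t)$. Part 2 follows from (5).

By Lemma 7, the transported remainder moves by at most a constant times
$$\int b^{L-1}dt+\int\Big(b^2+\int_{t_0}^ta\|E\|\Big)a^{L-3}dt+\int\|E\| .$$
By part 1 and Fubini's theorem, this is $O\big(b\epsilon^{L-2}+b^2/a(t_0)+\int\|E\|\big)=O(\epsilon b)$. ∎

This lemma justifies the limit used in (G2). Apply it near the blow-up time with $b=\epsilon_0a(t_0)$ to see that $\sigma_2(A_R)$ stays bounded. Then apply it with $b$ fixed and $\epsilon\to0$. The transported remainder and the transports of $H_0$ and $H_L$ converge, so $R^{>1}$ converges in moments.

**Lemma 10.** *Up to a time shift, there is at most one rank-$(k+1)$ solution of (1) such that, as $t\to-\infty$, it tends to $A_k$ and its last dyad tends to $P_k$. Along $A^{k+1}$, the two kernels trace paths of finite length.*

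*Proof.* Write $A=\bar A+a^LP$. Take local coordinates $y$ for $\bar A$, centered at $A_k$. Take coordinates $z$ for the dyad $P=Q_LPQ_0$, centered at $P_k$.

The operator $\mathcal A_A$ preserves the four blocks defined by $\Pi_L$ and $\Pi_0$. It is smooth in $(y,z,a)$, because $(AA^T)^{j/L}=(\bar A\bar A^T)^{j/L}+a^{2j}PP^T$ for $j\geq1$.

The block $Q_LMQ_0$ leaves $\bar A$ fixed and moves $(a,P)$ by (5), with no error terms. The other blocks sum to
$$M^\parallel=-\operatorname{grad}C(\bar A)+a^L\cdot(\text{a smooth function}).$$
They move $\bar A$ and transport $P$. Thus
$$\dot{\bar A}=\mathcal A_{\bar A}(M^\parallel)+a^2J_1M^\parallel,\qquad\dot z=a^{L-2}\operatorname{grad}_z\langle M,P\rangle+J_2M^\parallel,\qquad\dot a=a^{L-1}\langle M,P\rangle,$$
where $J_1,J_2$ are linear maps depending smoothly on $(y,z,a)$.

By (G1), the linear part of the first equation and the $z$-Hessian of $\langle M,P\rangle$ are negative definite in suitable coordinates. Since $a$ increases, a solution that tends to the origin as $t\to-\infty$ satisfies $|y|\lesssim a^L$.

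Compare two such solutions at equal values of $a$. For small $a$, their differences satisfy
$$\frac{d|\Delta y|}{d\log a}\le-ca^{2-L}|\Delta y|+O(a^2)|\Delta z|,\qquad\frac{d|\Delta z|}{d\log a}\le-c|\Delta z|+O(a^{2-L})|\Delta y| .$$
For a large constant $c'$, the quantity $|\Delta z|+c'|\Delta y|$ is therefore nonincreasing. It tends to $0$ as $a\to0$, so it vanishes.

The same equations give $|z|\lesssim a^2$, and show that the derivatives of $y$ and $z$ in $\log a$ are $O(a^2)$. This gives finite length near $-\infty$. Near $+\infty$, the convergence to $A_{k+1}$ is exponential. ∎

## B Proofs for the Saddle-to-Saddle Regime

**Proposition 11.** *Let $C$ be regular, $\bar\tau>\tau_K$ and $\alpha\to0$. Let $\theta$ solve (2) with $G=M(A)$. Assume that $\|\theta(0)\|\le3\alpha$, $\theta(0)/\alpha\Rightarrow Z^\infty$ and $\int_0^{\bar\tau\alpha^{2-L}}\|E\|=o(\alpha)$.*

*Then parts 1 and 2 of Theorem 2 hold for $\tau\le\bar\tau$, with $A_\theta x$ in place of $f_\theta(x)$. On $[0,\bar\tau\alpha^{2-L}]$, eventually,*
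$$\|\theta\|\lesssim1,\qquad\int\nu_1\lesssim\log\frac1\alpha,\qquad\alpha^{j-1}\int\nu_j\lesssim1\quad(j\ge2),\tag{6}$$
*with constants depending only on $C$, $L$ and $\bar\tau$.*

*If also $K=\min(n_0,n_L)$ and $\int_0^\infty\|E\|=o(1)$, then (6) holds on $[0,\infty)$, and $A\to A_K$ uniformly after time $\bar\tau\alpha^{2-L}$.*

*Proof.* While $\theta$ is bounded, $\|D\|=o(\alpha)$. We construct by induction times $t_k^+$ such that (6) holds up to $t_k^+$ and
$$\alpha^{L-2}t_k^+\to\tau_k,\qquad A(t_k^+)\to A_k,\qquad\alpha^{-1}\theta^{>k}(t_k^+)\Rightarrow R^k .$$
We start with $t_0^+=0$.

Let $R$ be the remainder $\theta^{>k}$, transported from $t_k^+$. We work for as long as the length of the path $\theta$ since $t_k^+$ is below a small constant. Then Lemmas 7 and 8 apply. The network $R$ solves (2) with matrix $G=T_L^TM(A)T_0$, where $|\dot G|\lesssim\|\dot\theta\|$, and with an error whose integral is $o(\alpha)$.

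**(1) Plateau.** While $R=O(\alpha)$, the bound (4) shows that the length is $o(1)$. Hence $A=A_k+o(1)$ and $G=M(A_k)+o(1)$.

Rescale $R$ by $\alpha$ and time by $\alpha^{2-L}$. By Lemma 5, the rescaled remainder stays bounded and converges to the flow of (G2), up to any $\tau<\tau_{k+1}$. For $k=K$, the limiting flow is constant. This proves the plateau statement, and Lemma 8 gives (6) on this interval.

**(2) Escape.** Let $k<K$. Let $b$ be a large constant multiple of $\alpha$, chosen independently of $\epsilon$. For any $\epsilon\le\epsilon_0$, take $t_0=\tau\alpha^{2-L}$ with $\tau$ close enough to $\tau_{k+1}$.

By (G2) and step (1), the initial conditions of Lemma 9 then hold with $G_*=M(A_k)$. Lemma 8 gives $V(t_0)=o(\alpha)$, so (4) gives the required bound on $G(t)-G(t_0)$.

Fix a small $r_0>0$, and let $t_{k+1}$ be the first time at which $a=\sigma_{k+1}(A)^{1/L}$ equals $r_0$. By Lemma 9 and (4),
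$$\int_{t_k^+}^t\|\dot\theta\|\lesssim a(t)+o(1)\qquad(t_0\le t\le t_{k+1}),\tag{7}$$
so the length stays small.

Lemma 9 also gives $t_{k+1}-t_0\lesssim(\epsilon/\alpha)^{L-2}$. Letting $\epsilon\to0$ yields $\alpha^{L-2}t_{k+1}\to\tau_{k+1}$. Taking $\epsilon=\epsilon_0$, Lemmas 8 and 9 give (6) up to $t_{k+1}$.

**(3) Path.** By (5), $a(t_{k+1}+t)$ is bounded below for $t$ in compact subsets of $(-\infty,0]$. By Lemma 6 and the Arzelà–Ascoli theorem, $A(t_{k+1}+t)$ converges along subsequences to a solution of (1) on this half-line.

The limit has rank $k+1$, by part 3 of Lemma 9. By part 1, its value of $a$ tends to $0$ at $-\infty$. By (7) and part 2, with $\epsilon$ arbitrary, it tends to $A_k$ with last dyad $P_k$. Lemma 10 identifies it with $A^{k+1}$, whose time origin we fix by $a=r_0$.

For $t\geq0$, work while $A$ stays near this curve. Then $\theta$ is bounded by Lemma 6. By Lemma 7 at rank $k+1$, the transported remainder moves by $o(\alpha)$ in bounded time. So the limit keeps rank $k+1$, and equals $A^{k+1}$ on all of $\mathbb R$. By Lemma 6, $\dot A$ converges in $L^1_{\rm loc}$, so the transports of the two kernels converge as well.

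**(4) New remainder.** From the definitions and (3), $\theta^{>k+1}$ is $R^{>1}$ conjugated by the transports $T_\ell$.

Consider the time at which $a=r\le r_0$. By (7) and Lemma 9, the network $\theta^{>k+1}/\alpha$ then differs from $R^{>1}(t_0)/\alpha$ by $O(\epsilon^{1/L}+r)+o(1)$, up to isometries of the hidden layers. The moments of $R^{>1}(t_0)/\alpha$ converge by Lemma 5. From that time on, step (3) shows that the remainder is only transported, up to $o(\alpha)$.

Let $w\to\infty$, and then $\epsilon,r\to0$. For each fixed $t$, we find that $\theta^{>k+1}(t_{k+1}+t)/\alpha$ converges in moments to the network $S$ of Definition 1, transported along $A^{k+1}$ up to time $t$. The bound on its norm does not depend on $t$.

Set $t_{k+1}^+=t_{k+1}+t_w$, where $t_w\to\infty$ slowly enough and $t_w\le\log(1/\alpha)$. Since $\nu_j\lesssim1$ on this last interval, (6) persists. This completes the induction.

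The final assertion follows from Lemma 8 and (4) at full rank. ∎

## C Delocalization

Fix $0<\epsilon<1/4$ and a ball containing the data. Let $\mu(t)$ be the largest value of $\|z_\ell(x)\|_\infty$, over hidden layers $\ell$ and inputs $x$ in the ball. Set
$$\bar\mu=w^{-1/2+\epsilon},\qquad\delta=\bar\mu^{\,p-1},\qquad\psi(z)=\varphi(z)-z .$$

Backpropagation gives $\dot W_\ell=d_\ell h_{\ell-1}^T$, where $d_L=-\nabla\mathcal C(f_\theta(X))$ and $d_\ell=\varphi'(z_\ell)\odot W_{\ell+1}^Td_{\ell+1}$. Let $\bar h_\ell,\bar d_\ell$ be the same quantities for the identity activation, at the same weights. Then gradient flow is (2) with $G=M(A)$ and
$$\begin{aligned}E_\ell&=(d_\ell-\bar d_\ell)\bar h_{\ell-1}^T+d_\ell(h_{\ell-1}-\bar h_{\ell-1})^T,\\ h_\ell-\bar h_\ell&=W_\ell(h_{\ell-1}-\bar h_{\ell-1})+\psi(z_\ell),\\ d_\ell-\bar d_\ell&=W_{\ell+1}^T(d_{\ell+1}-\bar d_{\ell+1})+\psi'(z_\ell)\odot W_{\ell+1}^Td_{\ell+1}.\end{aligned}\tag{8}$$
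If $\theta$ is bounded and $\mu\le\bar\mu$, it follows that
$$\|E\|\lesssim\delta\|\theta\|^{L-1},\qquad|f_\theta(x)-A_\theta x|\lesssim\delta.\tag{9}$$

### C.1 Delocalized Subspaces

Fix an integer $q$, and let $n_*=\lceil\log w/\sqrt{\log\log w}\rceil$. Set $\mathcal V_0^n=H_0$ and $\mathcal V_L^n=H_L$. For the hidden layers, start from $\mathcal V_\ell^0=\{0\}$ and define
$$\mathcal V_\ell^{n+1}=\mathcal V_\ell^n+Z_\ell\mathcal V_{\ell-1}^n+Z_{\ell+1}^T\mathcal V_{\ell+1}^n .$$
When $n_*$ divides $n$, we also add all coordinatewise products of at most $q$ vectors of $\mathcal V_\ell^n$.

**Lemma 12.** *For $n=O(n_*)$, with probability tending to one, every $v\in\mathcal V_\ell^n$ in a hidden layer satisfies $\|v\|_\infty\le w^{-1/2+o(1)}|v|$.*

*Proof.* An ordinary step at most triples the largest dimension. A step with products raises it to a bounded power, and there are $O(1)$ such steps. All dimensions are therefore at most $e^{O(n_*)}=w^{o(1)}$.

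Reveal the columns of $Z_1$ and the rows of $Z_L$ first. Then reveal the required matrix-vector products one at a time. Given the past, $Z_\ell$ is still Gaussian between the orthogonal complements of the vectors already multiplied by $Z_\ell$ and by $Z_\ell^T$.

Each new product is therefore a linear combination of earlier vectors and of the projection of a Gaussian vector $g\sim\mathcal N(0,I_w)$. We complete $g$ with auxiliary randomness, so that it is independent of the past. The projection differs from $g$ by a combination of earlier vectors.

By induction, $\mathcal V_\ell^n$ lies in the space of coordinatewise polynomials of bounded degree in $m=w^{o(1)}$ independent Gaussian vectors.

This space has a basis of $m'=w^{o(1)}$ normalized Hermite polynomials. Their empirical Gram matrix, averaged over the $w$ coordinates, differs from the identity by $O(m'^2/w)$ in expected squared Frobenius norm. With probability tending to one, it is therefore at least $I/2$, and all entries of the basis vectors are at most $(\log w)^{O(1)}$. The Cauchy–Schwarz inequality concludes the proof. ∎

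### C.2 Training Stays in These Subspaces

**Proposition 13.** *Fix $c_0>1$. With probability tending to one, $\mu(0)\le\bar\mu/2$ and the following holds for every $T$ with $\delta T\le w^{-1/c_0}$. If, on $[0,T]$,*
$$\mu\le\bar\mu,\qquad\|\theta\|\le c_0,\qquad\int\nu_1\le c_0\log w,\qquad\alpha^{j-1}\int\nu_j\le c_0\quad(j\ge2),$$
*then $\mu\le\bar\mu/2$ on $[0,T]$.*

*Proof.* Let $\mathcal Q_\ell^n$ project onto $(\mathcal V_\ell^n)^\perp$, and let $U_\ell=W_\ell-\alpha Z_\ell$. Define
$$\Delta_n=\max_\ell\max\big(\|\mathcal Q_\ell^nU_\ell\|,\ \|U_\ell\mathcal Q_{\ell-1}^n\|\big).$$
This quantity is bounded, nonincreasing in $n$, and zero at time $0$.

**(1) Linear part.** By the construction of the subspaces,
$$\mathcal Q_\ell^nB_\ell=\mathcal Q_\ell^nU_{\ell+1}^TB_{\ell+1}+\alpha\,\mathcal Q_\ell^nZ_{\ell+1}^T\,\mathcal Q_{\ell+1}^{n-1}B_{\ell+1}.$$
Iterate this identity until it terminates at $\mathcal Q_L=0$, and do the same for $F_{\ell-1}$. The contribution of $\Phi$ to the growth rate of $\Delta_n$ is then at most
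$$\nu_1\Delta_n+\nu_*\Delta_{n-L},\qquad\nu_*=\sum_{j\ge2}(3\alpha)^{j-1}\nu_j .$$

**(2) Nonlinear part.** Fix $m$ and put $r=\sqrt w\,\bar\mu^{\,q+1}$. Say that a vector $v$ has *size $s$ at level $n\ge m$* if $|v|\lesssim s$ and $|\mathcal Q^nv|\lesssim s\Delta_m+r$. We use two rules.

First, if $v$ has size $s$ at level $n$, then $W_\ell v$ has size $s$ at level $n+1$, and likewise for $W_\ell^T$. This follows from
$$\mathcal Q^{n+1}W_\ell v=\mathcal Q^{n+1}U_\ell v+\alpha\mathcal Q^{n+1}Z_\ell\mathcal Q^nv .$$

Second, suppose that $z$ and $v$ have size $1$ at level $n$, and that $\|z\|_\infty\le\bar\mu$. Then $\psi(z)$ and $\psi'(z)\odot v$ have size $\delta$ at level $n+n_*$.

To see this, note that the projections of $z$ and $v$ onto $\mathcal V^n$ have sup norm at most $\bar\mu$, by Lemma 12. On $[-\bar\mu,\bar\mu]$, we have $|\psi'|\lesssim\delta$ and $\bar\mu|\psi''|\lesssim\delta$. Replacing $z$ and $v$ by their projections thus changes the two expressions by $O(\delta(|\mathcal Q^nz|+|\mathcal Q^nv|))$. After this replacement, their Taylor polynomials of degree $q$ lie in $\mathcal V^{n+n_*}$, and the Taylor remainders are $O(r)$.

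Apply the two rules through the forward and backward passes (8). Put $m_*=2L(n_*+1)$. At level $m+m_*$, the vectors $z,h,d,\bar h,\bar d$ have size $1$, while $h-\bar h$ and $d-\bar d$ have size $\delta$. Consequently, for $n\ge m_*$,
$$\Delta_n(t)\le\int_0^t\Big(\nu_1\Delta_n+\nu_*\Delta_{n-L}+O(\delta\Delta_{n-m_*}+r)\Big).$$

**(3) Iteration.** Let $y_n=\Delta_n\exp(-\int_0^t\nu_1)$. Grönwall's inequality gives
$$y_n(t)\le\int_0^t\Big(\nu_*y_{n-L}+O(\delta y_{n-m_*}+r)\Big).$$
Let $Y_j=\sup_ty_{2jm_*}$, $H=\int\nu_*=O(1)$ and $I=m_*/L$. Starting from level $(2j+2)m_*$, substitute the inequality $I$ times into its first term. This yields
$$Y_{j+1}\le\frac{H^I}{I!}Y_j+O\big(e^H(\delta T\,Y_j+rT)\big).$$
By the choice of $n_*$, the factor $H^I/I!$ is smaller than every power of $w$. For fixed $J$, we obtain
$$\Delta_{2Jm_*}\lesssim w^{c_0}\big(w^{-J/c_0}+rT\big).$$

Since $T\le1/\delta$, we can choose $J$ and $q$, independently of $w$, so that this bound and $r$ are both $O(1/w)$. By step (2), each $z_\ell(x)$ is then within $O(1/w)$ of $\mathcal V_\ell^{(2J+1)m_*}$. Lemma 12 gives $\mu\le w^{-1/2+o(1)}\le\bar\mu/2$.

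At time $0$, we have $\Delta_n=0$. The same argument, applied one layer at a time, then needs no assumption on $\mu$. ∎

## D Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Since $\gamma<\gamma_c$, we can choose $\epsilon$ so that $\delta=o(\alpha^{L-1})$. Fix $\bar\tau>\tau_K$ and let $T=\bar\tau\alpha^{2-L}$. For part 3, let $T$ be the larger of this time and $w^{(p-1)/2-\epsilon'}$, and take $(p-1)\epsilon<\epsilon'$. In both cases, $\delta T$ is bounded by a negative power of $w$. Choose $c_0$ large in terms of this power and of the constants in (6).

Every sequence of widths has a subsequence along which, almost surely, $Z\Rightarrow Z^\infty$ and the events of Lemma 5 and Proposition 13 eventually hold. It suffices to prove convergence along such a subsequence.

Let $t_{\rm stop}$ be the first time at which $\mu=\bar\mu$ or $\|\theta\|=c_0$. After $\min(T,t_{\rm stop})$, continue the path with $E=0$. By (9), this path satisfies the hypotheses of Proposition 11, so (6) holds.

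If $t_{\rm stop}\le T$, then (6) excludes $\|\theta\|=c_0$, and Proposition 13 excludes $\mu=\bar\mu$. Hence $t_{\rm stop}>T$. The conclusions of Proposition 11 therefore apply to the true gradient flow, and (9) transfers them from $A_\theta x$ to $f_\theta(x)$. ∎

*Proof of Corollary 3.* Up to a constant,
$$C(A)=\tfrac12\Big|A\Sigma^{1/2}-\sum_i s_i\lambda_i^{-1/2}u_iv_i^T\Big|^2.$$
The numbers $s_i\lambda_i^{-1/2}$ are strictly decreasing, so the truncation $A_k$ is a nondegenerate minimum at rank $k$. Moreover, $M(A_k)=\sum_{i>k}s_iu_iv_i^T$. The paths are $A^k=A_{k-1}+\sigma u_kv_k^T$, with $\dot\sigma=L\sigma^{2-2/L}(s_k-\lambda_k\sigma)$. This proves (G1).

Call a network *scalar* if $n_0=n_L=1$, and write $y$ for its product. Since $|B_\ell||F_\ell|\ge|y|$, the arithmetic-geometric mean inequality gives
$$|\Phi(R;1)|^2=\sum_\ell|B_\ell|^2|F_{\ell-1}|^2\ge L|y|^{2-2/L}.\tag{10}$$
The free scalar network has $y(0)=0$, $\dot y(0)=L$ and $\dot y=|\Phi|^2$. Since $L\ge3$, it blows up at a finite time $\mathsf T_L$, with $y\to+\infty$.

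By part 1 of Lemma 5, $Z^\infty$ is an orthogonal direct sum. It contains one free scalar network for each pair $(v_i,u_i)$, and its other summands do not move and have zero product. The flows in (G2) preserve this decomposition, and run the $i$-th summand at speed $s_i$. The kernels are constant along each $A^k$, so the transports are trivial. Thus the $k$-th summand blows up at time $\mathsf T_L/s_k$ and is then removed. This proves (G2). ∎

## E Proof of Theorem 4

**Lemma 14.** *Let $R$ be a scalar network of depth $L'\ge2$, with product $y$, and let $m(t)=\sup_{t'\le t}\|R(t')\|$. Suppose that $y(0)\ge c\,m(0)^{L'}>0$ and that $\dot R=\Phi(R;1)+E$ with $\|E\|\le\epsilon_2m^{L'-1}$. If $\epsilon_2$ is small in terms of $c$, then $U=y^{2/L'}$ satisfies $U\asymp m^2$ and $\dot U\asymp m^{L'}$.*

*Proof.* Work while $m^2\le c_3U$, with $c_3$ large and then $\epsilon_2$ small. By (10), $\dot U\ge y$. Also $\frac d{dt}|R_1|^2=2y+O(\epsilon_2m^{L'})$ and $\|\dot D\|\lesssim\epsilon_2m^{L'}$. Since $\|R\|^2\le|R_1|^2+\sum_\ell\|D_\ell\|$, we get
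$$m^2\le O(m(0)^2)+3\int y\le O(U(0))+3U .$$
This improves the working assumption. The remaining bounds, $U\le m^2$ and $\dot U\lesssim m^{L'}$, follow directly. ∎

Write $w^{-(p-1)/2}=\alpha^{L-1}w^\eta$, where $\eta=(L-1)(\gamma-\gamma_c)/2>0$. In the bounds $w^{-c}$ below, the exponents do not depend on $\eta$ or on the $\epsilon$ of Section C. We take $\eta$ and $\epsilon$ much smaller than these exponents.

As in Section D, we pass to subsequences and work before $t_{\rm stop}$. Step (5) shows that this time is not reached.

**(1) The first transition.** Switch $E$ off at $t_{\rm stop}$, or once $\int\|\theta\|^{L-1}=\log^3w$. By (9), $\int\|E\|=o(\alpha)$, so Proposition 11 applies. Its proof gives $\int_0^{t_1}\|\theta\|^{L-1}\lesssim1$. The second cutoff therefore does not occur before $t_*=t_1+\log^2w$.

At time $t_*$, Lemma 8 gives $V\lesssim\delta$. The remainder $\theta^{>1}$ is a scalar network of norm $O(\alpha)$. Its rescaled limit is the free scalar network at time $\mathsf T_L/2$, whose product is positive. In particular,
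$$|F_{L-2}Q_0|\gtrsim\alpha^{L-2}.\tag{11}$$

**(2) The learned feature.** Let $u$ be the top left singular vector of $A$, chosen near $e_1$. Let $o=W_L^Tu/|W_L^Tu|$, which spans $\operatorname{Im}\Pi_{L-1}$. Write $a=\|A\|^{1/L}$.

From the start of the escape until $t_*$, we have $\|D\|\lesssim\alpha a$ and $\|\theta^{>1}\|\lesssim\alpha$. By (3), $Q_{L-1}F_{L-1}=O(\alpha a^{L-2})$. Differentiating $W_L^Tu$ gives
$$|\dot o|\lesssim\alpha a^{L-3}+\|E\|/a.\tag{12}$$

Run the DLN from the same initialization until the time $t_\flat$ at which its value of $a$ equals $\alpha w^{c_1}$. Let $\bar o$ be its vector $o$ at that time. By Lemma 9, $\int_0^{t_\flat}\|\theta\|^{L-2}\lesssim1+c_1\log w$. For $c_1$ small, Grönwall's inequality shows that the two networks differ by $O(\alpha w^{-c})$ at time $t_\flat$.

By (12), the path $o$ has length $O(w^{-c})$ on $[t_\flat,t_*]$. Hence $o(t_*)=\bar o+O(w^{-c})$.

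The law of the DLN is invariant under rotations of its last hidden layer, so $\bar o$ is uniform on the sphere. By the law of large numbers, the component of $\bar o^{\odot p}$ orthogonal to $\bar o$ has norm $\asymp w^{-(p-1)/2}$. Let $\zeta$ be its direction.

Given $\bar o$, the vector $F_{L-1}Q_0$ of the DLN has a uniform direction in $\bar o^\perp$. It is therefore asymptotically orthogonal to $\zeta$. On $[t_\flat,t_*]$, the transported remainder moves by $o(\alpha)$, by Lemmas 7 and 9. The transport of the last hidden layer moves by $O(w^{-c})$. Thus, at time $t_*$,
$$\zeta^TF_{L-1}Q_0=o(\alpha^{L-1}).\tag{13}$$

**(3) The force on the remainder.** Let $R$ be the remainder transported from $t_*$. Let $\varrho$ now denote $\alpha$ plus the running maximum of $\|R\|$. We work while $t-t_*\le\alpha^{2-L}$ and the length of $\theta$ since $t_*$ is small. Then $\|D\|\le w^{-c}$ and $V+\|\dot\theta\|\lesssim\varrho^{L-1}+\delta$. We claim that
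$$\dot R=G(t)\Phi(R;1)+(0,\dots,0,\alpha^{L-1}\chi\zeta^T)+O(w^{-c}\varrho^{L-1}),\tag{14}$$
where $G\in[\frac12,2]$ and $\chi\asymp w^\eta$ is constant in time.

The last error term in Lemma 7 is admissible in (14). Fix a small $c_2>0$. If $\varrho\ge\alpha w^{c_2}$, then $\delta\le w^{-c}\varrho^{L-1}$ and the claim is immediate.

Otherwise, $\varrho$, $V$ and the length since $t_*$ are all $O(w^{-c})$. The columns of $d_L$ are then $N^{-1}(x_2+g(x_1))e_2+O(w^{-c})$, and $W_L^Te_2=O(w^{-c})$. So $d_\ell=O(w^{-c})$ for $\ell<L$.

For these layers, (8) gives $d_\ell-\bar d_\ell=B_\ell(d_L-\bar d_L)+O(\delta w^{-c})$. Since $Q_\ell B_\ell=O(\varrho)$, we obtain $Q_\ell E_\ell=O(\delta w^{-c})$.

For the last layer, $Q_{L-1}W_{L-1}=O(w^{-c})$ by (3). Hence
$$E_LQ_{L-1}=d_L\psi(z_{L-1})^TQ_{L-1}+O(\delta w^{-c}).$$
Moreover, $z_{L-1}=2^{(L-1)/L}x_1\bar o+O(w^{-c})$ in Euclidean norm, and both vectors have sup norm $O(\bar\mu)$. Therefore
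$$\psi(z_{L-1})=\kappa\,2^{p(L-1)/L}x_1^p\,\bar o^{\odot p}+O(\delta w^{-c}).$$
Averaging over the data produces the nonzero factor $\mathbb E[g(x_1)x_1^p]$. This proves (14), after changing the sign of $\zeta$ if necessary.

**(4) Fast escape.** Measure $R$ in units of $\alpha$, and time from $t_*$ in units of $\alpha^{2-L}$. Put $\Lambda=\chi t$, and let $m$ be the running maximum of $\|R_1\|,\dots,\|R_{L-1}\|$. While $\varrho\lesssim\chi$, (14) gives
$$R_L=\Lambda\zeta^T+O\Big(1+\int_0^tm^{L-1}\Big).$$
Consider the scalar network $R^-=(R_1,\dots,R_{L-2},\zeta^TR_{L-1})$, of depth $L-1$. In the time $d\tilde t=G\Lambda\,dt$, it satisfies
$$\frac{dR^-}{d\tilde t}=\Phi(R^-;1)+O\Big(\frac{m^{L-2}}\Lambda\Big(1+\int_0^tm^{L-1}\Big)\Big).\tag{15}$$
The remaining part $(I-\zeta\zeta^T)R_{L-1}$ moves at the rate of this error. Note that $\Lambda^2\asymp\chi\tilde t$. There are three phases.

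*Phase A.* Let $\tilde t$ increase to a small constant. The integrated error in (15) is $O(\chi^{-1/2})$. By (13), the product $y^-$ of $R^-$ starts at $o(1)$. By (11), it grows at a rate bounded below. At the end of this phase, $y^-\gtrsim1$, $m\asymp1$ and $\Lambda\asymp\chi^{1/2}$.

*Phase B.* Continue until $m=\epsilon_1\Lambda$, for a small constant $\epsilon_1$. As long as the error in (15) is a small multiple of $m^{L-2}$, Lemma 14 gives $U\asymp m^2$ and $dU/d\tilde t\asymp m^{L-1}$. The remaining part of $R_{L-1}$ moves by a small multiple of $m$, so it does not affect these comparisons. On this phase,
$$\int m^{L-1}dt\asymp\int\frac{dU}\Lambda\lesssim\epsilon_1\int\frac{dU}{\sqrt U}\lesssim\epsilon_1^2\Lambda .$$
The error in (15) is thus $O(\epsilon_1^2+1/\Lambda)\,m^{L-2}$, and it does stay small.

Since $m$ grows at least exponentially in $\tilde t$, the phase ends with $\tilde t\lesssim\log\chi$, that is, at a time $t=o(1)$. At its end, $\Lambda^{L-1}/\chi\to\infty$. For $L\ge4$, this follows from $\Lambda^2\gtrsim\chi$. For $L=3$, the growth of $m$ is at most exponential, which forces $\tilde t\to\infty$.

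*Phase C.* The full product now satisfies
$$y=\Lambda y^-+O(\epsilon_1^2\Lambda m^{L-1})\gtrsim\varrho^L,$$
and the force $\chi$ is $o(\varrho^{L-1})$. Lemma 14 therefore applies to $R$ itself, in the time $G\,dt$. After a further time $o(1)$, the norm of the remainder reaches a small constant $r$ in the original units. Its product is then at least $cr^L$. By (4), the length of $\theta$ since $t_*$ is $O(r)+o(1)$.

**(5) Conclusion.** We check the hypotheses of Proposition 13. Before $t_*$, they follow from (6). After $t_*$, we use Lemma 8, where $\int(V+\varrho^L)\lesssim1$ in the original units.

In Phases A and B, the products of remainder layers in that lemma are $O((1+\Lambda)m^{L-2-j})$ for $j\le L-2$, and $O(1)$ for $j=L-1$. In Phase C, they are $O(\varrho^{L-1-j})$. The contribution of each phase to $\alpha^{j-1}\int\nu_j$ is therefore
$$O\Big(1+\int U^{-(j+1)/2}\,dU\Big).$$
This is $O(\log w)$ for $j=1$, and $O(1)$ for $j\ge2$. Since also $\delta\alpha^{2-L}\le w^{-c}$, Proposition 13 shows that $t_{\rm stop}$ does not occur before the end of Phase C.

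That phase ends at time $(\mathsf T_L/2+o(1))\alpha^{2-L}$. There $V\lesssim r^{L-1}$, so
$$\mathcal L=C(A)+o(1)\le C(A_1)+O(r^{2L-2})-cr^L+o(1).$$
Since $L\ge3$, this is below $C(A_1)$ by a positive constant when $r$ is small. The loss is nonincreasing under gradient flow, which proves Theorem 4. ∎
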